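# A short proof of the convergence of Newton's method for the continuous quadratic knapsack problem with single bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cominetti, Mascarenhas and Silva showed that, if no variable has two finite bounds, their semismooth Newton method solves the continuous quadratic knapsack problem in at most $n+1$ iterations, from any starting point and without safeguards. We give a short proof by induction. Every Newton iterate is a weighted mean of breakpoints plus a shift of fixed sign, so one extreme breakpoint can be discarded after the first iteration. For general bounds we recall their $4n+1$ estimate for the safeguarded method, and prove that the safeguard acts only when some variable has both of its breakpoints inside the current bracket.

**Keywords:** continuous quadratic knapsack, semismooth Newton, finite termination

**Mathematics Subject Classification:** 65K05, 90C20, 90C56

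## 1 Introduction

This note concerns the *continuous quadratic knapsack problem*

$$
\min_{x\in\mathbb R^n}\ \tfrac12\,x'Dx-a'x\quad\text{s.t.}\quad b'x=r,\quad l\le x\le u. \tag{1}
$$

Here $D=\operatorname{diag}(d)$ with $d_i>0$, every $b_i$ is nonzero, and $l_i<u_i$, with infinite bounds allowed. We say that the problem has *single bounds* if no variable has two finite bounds. Projection onto a simplex is the best known example.

Duality turns (1) into a monotone piecewise affine equation in one unknown. This equation has been solved by median search [2], variable fixing [1, 7, 9] and secant steps [6]. Cominetti, Mascarenhas and Silva [5] applied Newton's method to it. Their central result [5, Theorem 3.2] is that with single bounds the method needs no safeguard and stops within $n+1$ iterations. This does not follow from the usual monotonicity of Newton's iterates, since the equation may be neither convex nor concave. Their proof assumes that the iterates cycle and obtains a contradiction from an inequality between slopes.

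We prove the same theorem, under the same hypotheses, by induction on the number of breakpoints. The proof rests on one formula for the Newton step. It involves no cycles, no comparison of slopes and no reference to the solution set.

Section 2 recalls the dual equation and Section 3 contains the new proof. Section 4 treats general bounds. There we reproduce the counting argument of [5, Theorem 4.1], which we do not claim to simplify, and add a necessary condition for the safeguard to act. Section 5 compares our proof with earlier ones. All computations are in exact arithmetic.

## 2 The dual equation

For fixed $\lambda\in\mathbb R$, the Lagrangian $\tfrac12x'Dx-a'x+\lambda(r-b'x)$ has a unique minimizer $x(\lambda)$ over the box $l\le x\le u$. Its coordinates are

$$
x_i(\lambda)=\operatorname{mid}\big(l_i,\ (b_i\lambda+a_i)/d_i,\ u_i\big),
$$

where $\operatorname{mid}$ denotes the median. Put $\varphi_i(\lambda)=b_ix_i(\lambda)$ and consider the equation

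$$
\varphi(\lambda):=\sum_{i=1}^n\varphi_i(\lambda)=r. \tag{2}
$$

If $\lambda$ solves (2), then $x(\lambda)$ is feasible and minimizes the Lagrangian, so it solves (1). Conversely, if (1) is feasible then it has a minimizer. Since the constraints are affine, this minimizer equals $x(\lambda)$ for some multiplier $\lambda$, which solves (2).

Each $\varphi_i$ is continuous, nondecreasing and piecewise affine, with slopes in $\{0,b_i^2/d_i\}$. Its slope changes at $(d_il_i-a_i)/b_i$ and $(d_iu_i-a_i)/b_i$, whenever these numbers are finite. We call them *breakpoints*.

## 3 Newton's method for single bounds

Call a continuous nondecreasing function a *hinge* if it is affine on each side of one breakpoint, with two different slopes. With single bounds, every $\varphi_i$ is either a hinge or a nondecreasing affine function. We use nothing else, so in this section $\varphi=\sum_i\varphi_i$ is any finite sum of such terms. Its breakpoints are those of its hinges.

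> **Algorithm 1 (Newton's method of [5]).** Choose any $\lambda_0\in\mathbb R$. For $k=0,1,\dots$:
>
> 1. If $\varphi(\lambda_k)=r$, stop with the solution $\lambda_k$.
> 2. If $\varphi(\lambda_k)<r$, search to the right and let $s=\varphi'_+(\lambda_k)$. Otherwise search to the left and let $s=\varphi'_-(\lambda_k)$.
> 3. If $s>0$, take the *Newton step* $\lambda_{k+1}=\lambda_k-(\varphi(\lambda_k)-r)/s$.
> 4. If $s=0$, *jump*: let $\lambda_{k+1}$ be the nearest breakpoint strictly beyond $\lambda_k$ in the search direction. If there is none, stop and report infeasibility.

An *iteration* is a passage from $\lambda_k$ to $\lambda_{k+1}$. Every iteration moves a positive distance in the search direction. A report of infeasibility is correct, because $\varphi$ is then a constant different from $r$ on the half-line where any root would have to lie.

Suppose that $\varphi$ has at least one hinge, and let $z_{\min}$ and $z_{\max}$ be its extreme breakpoints. Let $z_i$ be the breakpoint of $\varphi_i$, with $z_i=z_{\min}$ when $\varphi_i$ is affine, and set

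$$
c=\sum_i\varphi_i(z_i).
$$

This number does not depend on the iterates.

**Lemma 3.1** *If $c\le r$, then all jumps go to the right and $\lambda_k\ge z_{\min}$ for all $k\ge1$. If $c\ge r$, then all jumps go to the left and $\lambda_k\le z_{\max}$ for all $k\ge1$.*

*Proof.* Let $s_i\ge0$ be the slope of $\varphi_i$ on the search side of $\lambda_k$, so that $s=\sum_is_i$. Both halves of a hinge pass through $(z_i,\varphi_i(z_i))$. Hence $\varphi(\lambda_k)=c+\sum_is_i(\lambda_k-z_i)$, and a Newton step gives

$$
\lambda_{k+1}=\frac{\sum_is_iz_i}{\sum_is_i}+\frac{r-c}{\sum_is_i}. \tag{3}
$$

The first term lies in $[z_{\min},z_{\max}]$, and the second has the sign of $r-c$. A jump ends at a breakpoint, hence in $[z_{\min},z_{\max}]$. It occurs only when every $s_i$ is zero, in which case $\varphi(\lambda_k)=c$, so its direction is the sign of $r-c$. □

**Theorem 3.2** *If $\varphi$ has $m$ hinges, then for every $r$ and $\lambda_0$ Algorithm 1 stops after at most $m+1$ iterations. In particular, for problem (1) with single bounds, it finds the optimal solution or detects infeasibility within $n+1$ iterations and $O(n^2)$ arithmetic operations.*

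*Proof.* We use induction on $m$. If $m=0$, then $\varphi$ is affine, and the algorithm either stops at once or reaches the root in one Newton step.

Let $m\ge1$ and suppose that $c\le r$. The case $c\ge r$ is its mirror image, with $z_{\max}$ in place of $z_{\min}$. Choose a hinge with breakpoint $z_{\min}$, and replace it by the affine function that agrees with it on $[z_{\min},\infty)$. The new sum $\psi$ has $m-1$ hinges and equals $\varphi$ on $[z_{\min},\infty)$.

By Lemma 3.1, for $k\ge1$ the segment from $\lambda_k$ to $\lambda_{k+1}$ lies in this half-line. Thus $\varphi$ and $\psi$ have the same value at $\lambda_k$ and the same slope on the search side. They also have the same breakpoints to the right of $\lambda_k$, and jumps go only to the right. So every iteration after the first is also an iteration of Algorithm 1 for $\psi$, started at $\lambda_1$. By induction there are at most $m$ of these, which gives at most $m+1$ in all.

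For problem (1) we have $m\le n$, and each pass through Steps 1–4 costs $O(n)$ operations. □

As an illustration, take $D=I$, $a=(4,1,1,4)$, $b=(1,1,-1,-1)$ and $r=0$, with the bounds $x\ge0$. The breakpoints are $-4,-1,1,4$, and $c=r$. By (3), each Newton iterate is the mean of the breakpoints of those terms that had positive slope in the preceding step. Starting from $\lambda_0=-5$ we get

$$
\lambda_1=\frac{1+4}{2}=\frac52,\qquad
\lambda_2=\frac{-4-1+4}{3}=-\frac13,\qquad
\lambda_3=\frac{-4-1+1+4}{4}=0 .
$$

The iterates pass over the root twice before reaching it. The induction is unaffected, since it never asks on which side of the root an iterate lies.

## 4 Newton's method for lower and upper bounds

A variable with two finite bounds contributes a term with two breakpoints. The affine pieces of this term have no common point, so (3) is lost, and Algorithm 1 can cycle. In the example of [5] one has $\varphi(\lambda)=\lambda+\operatorname{mid}(-1,2\lambda,1)$ and $r=0$, and the iterates alternate between $1$ and $-1$. The remedy adopted there is to maintain a bracket around the root. After changing the signs of some variables, we may assume that $b>0$.

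> **Algorithm 2 (Newton–secant method of [5]).** Choose any $\lambda_0\in\mathbb R$, and put $\alpha_{-1}=-\infty$ and $\beta_{-1}=+\infty$. For $k=0,1,\dots$:
>
> 1. If $\varphi(\lambda_k)=r$, stop with the solution $\lambda_k$.
> 2. Define the open *bracket* $(\alpha_k,\beta_k)$ as $(\lambda_k,\beta_{k-1})$ if $\varphi(\lambda_k)<r$, and as $(\alpha_{k-1},\lambda_k)$ otherwise.
> 3. Apply Steps 2–4 of Algorithm 1 at $\lambda_k$, stopping if they report infeasibility. Accept the resulting point as $\lambda_{k+1}$, unless it comes from a Newton step and lies outside the bracket.
> 4. If the point was rejected, take a *secant step*. Let $\lambda_S$ be the point where the chord of $\varphi$ over $[\alpha_k,\beta_k]$ has value $r$. Let $p$ and $q$ be the smallest and largest breakpoints in the bracket. Put $\lambda_{k+1}=\max(\lambda_S,p)$ if $\varphi(\lambda_S)<r$, and $\lambda_{k+1}=\min(\lambda_S,q)$ otherwise.
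> 5. Fix the variables with $x_i(\lambda_k)=u_i$ if $\varphi(\lambda_k)<r$, and those with $x_i(\lambda_k)=l_i$ if $\varphi(\lambda_k)>r$.

Step 4 is well defined. A rejection requires both ends of the bracket to be finite. The bracket must also contain a breakpoint, since otherwise the Newton step would reach a root inside it. The variables fixed in Step 5 are constant on the closed bracket and have no breakpoint inside it. That step therefore does not affect the iterates, and we ignore it below.

**Theorem 4.1** ([5]) *For arbitrary bounds and any $\lambda_0$, Algorithm 2 solves (1) or detects infeasibility within $4n+1$ iterations and $O(n^2)$ arithmetic operations.*

*Proof.* We follow the count in [5]. First, $\lambda_{k+1}\in(\alpha_k,\beta_k)$ for every $k$. This is immediate for accepted Newton steps and for secant steps. During a jump $\varphi$ stays constant, so a jump cannot reach the opposite end of the bracket. Hence the brackets are nested and the iterates are distinct.

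The breakpoints cut the line into at most $2n+1$ pieces. The outcome of a Newton step or a jump is determined by the piece adjoining $\lambda_k$ on the search side. If this piece has positive slope, the outcome is the point where its affine extension equals $r$. If it is flat, its height determines the direction, and the outcome is the corresponding endpoint. As the iterates are distinct, at most $2n+1$ iterations are of these two kinds.

Now consider a secant step with $\varphi(\lambda_S)<r$. Either $\lambda_{k+1}=p$, or $\lambda_{k+1}=\lambda_S>p$ becomes the left end of the next bracket. In both cases $p$ leaves the bracket for good, unless the algorithm stops at $\lambda_{k+1}$. The same holds for $q$ when $\varphi(\lambda_S)\ge r$. So there are at most $2n$ secant steps, and at most $4n+1$ iterations in all. Each costs $O(n)$ operations, and both stopping rules are correct as in Section 3. □

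A heuristic remark in [5] suggests that secant steps should disappear once the problem behaves as if it had single bounds. Lemma 3.1 gives a precise form of this.

**Proposition 4.2** *If Algorithm 2 takes a secant step at iteration $k$, then some variable has both of its breakpoints in $(\alpha_k,\beta_k)$. In particular, with single bounds Algorithms 1 and 2 produce the same iterates from the same starting point.*

*Proof.* By symmetry assume that $\lambda_k=\alpha_k$. The rejected Newton step from $\alpha_k$ ends at or beyond $\beta_k$.

Write $\beta_k=\lambda_j$, where $j<k$ is the last index with $\varphi(\lambda_j)>r$. Then $\varphi(\lambda_{j+1})<r$, so iteration $j$ was not a jump, and $\lambda_{j+1}\le\alpha_k$. The Newton step from $\beta_k$ was either accepted, and ended at $\lambda_{j+1}\le\alpha_k$, or rejected, and ended at a point $\le\alpha_j\le\alpha_k$. Thus the Newton step from each end of the bracket reaches or passes the other end.

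Suppose that no variable has two breakpoints in the bracket. Then $\varphi$ agrees on $[\alpha_k,\beta_k]$ with a sum of nondecreasing affine functions and at least one hinge, all of whose breakpoints lie in $(\alpha_k,\beta_k)$. Apply Lemma 3.1 to this sum, with the starting points $\alpha_k$ and $\beta_k$. Either both Newton steps end at points $\ge z_{\min}>\alpha_k$, or both end at points $\le z_{\max}<\beta_k$. This is a contradiction. □

## 5 Related work

The two algorithms and the bounds $n+1$ and $4n+1$ are due to Cominetti, Mascarenhas and Silva [5]. Theirs is the only earlier proof we know of the bound $n+1$ that covers all problems with single bounds and all starting points. It first bounds the number of possible iterates, which reduces the theorem to excluding cycles. It then shows that a cycle has points on both sides of the solution set, and selects the nearest ones, $\alpha$ and $\beta$. After ruling out zero slopes at these points and a constant slope between them, it adds the two overshoot inequalities. The sum contradicts a separate lemma, which bounds the slopes on $(\alpha,\beta)$ by $\varphi'_+(\alpha)+\varphi'_-(\beta)$. Section 3 uses none of these steps. It also explains the count: one iteration for each hinge, and one to solve an affine equation.

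When $\varphi$ is convex or concave, one can argue instead that the iterates approach the root from one side. Secchin and Silva [10, Theorem 3.1] do this for projection onto a simplex. Christner and Chan [3, Theorem 3.3] do it for a concave knapsack equation with starting point zero. The example in Section 3 shows that this argument does not extend to general single bounds.

Two ingredients of our proof have precedents. The first is formula (3). For the simplex it is the familiar threshold formula of Michelot [9] and Condat [4], and a weighted version for $b>0$ with upper bounds only appears in [8]. The second is the idea of settling one variable per iteration, which underlies variable fixing methods [1, 7, 9]. Those methods choose the variables to remove from the bound violations of the current iterate. By [5, Proposition 5.1], they agree with Newton's method when $b>0$, all bounds are on the same side, and a particular starting point is used.

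What we add is the observation that the shift in (3) has a fixed sign even when convex and concave hinges are mixed. This sign singles out a variable from the data alone, and after one iteration that variable is affine on a half-line containing all later iterates. The removal takes place only in the proof, so it applies to the unmodified Newton iteration from every starting point.
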